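\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}[section]
\numberwithin{equation}{section}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tcov}{t_{\mathrm{cov}}}

\begin{document}

\title{Particle deposition on a finite graph:\\
a short proof of convergence and concentration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Fleurke, Formentin and K\"ulske on
deposition with screening on a finite connected graph, where the dropping sites
follow an irreducible Markov chain. By monotonicity, the starting state changes
the expected growth of the maximal height by a bounded amount only. Gaussian
concentration of the maximal height then follows from the Azuma--Hoeffding
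inequality. This part needs neither laziness of the driving chain nor ergodicity
of the height profile, and its constants are explicit in the diameter and the
cover time.

If the driving chain can stay put at one site at least, a single explicit
sequence of droppings sends all profiles to the same profile. This gives
exponential convergence to a unique invariant distribution.
\end{abstract}

\smallskip
\textit{Key--Words:} Ballistic deposition, Screening, Height profile,
Monotonicity, Cover time, Gaussian concentration, Law of large numbers.

\section{Introduction}

Surfaces built by randomly falling particles are basic models of adsorption and
of interface growth \cite{Ev93}. When a particle cannot pass those already fixed
at neighboring sites, one asks how fast the pile grows, how much its height
fluctuates, and whether its surface settles into a stationary shape. These
questions have been studied on infinite graphs \cite{MoSu12,Pe08,Se00,Su26} and
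on finite ones \cite{AAK01,Br20,MRR19}. For a finite connected graph, and
droppings driven by a lazy irreducible Markov chain, Fleurke, Formentin and
K\"ulske \cite[Theorem~1]{FFK} proved three things. The profile seen from the
maximum converges in law. The maximal height obeys a Gaussian concentration
bound. Its expectations from the flat and from the stationary start stay within
bounded distance of each other.

Their proof constructs a finite communicating set of profiles, using a separate
ordering of the graph for each position of the maximum, and then routes the
driving chain through these orderings. The invariant distribution comes from a
block decomposition and the Perron--Frobenius theorem. Concentration is obtained
by writing the height as an additive functional of the profile chain and applying
the coupling-matrix method of \cite{CCKR07}. Braun \cite{Br20} uses similar
orderings, for uniform independent droppings, on the way to a central limit
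theorem.

In this note we derive all three assertions from one observation. Once the graph
has been covered by droppings $d$ times in succession, $d$ being its diameter,
every column is at least as high as the old maximum. Any pile therefore overtakes
any other starting configuration of the same maximal height after a delay with
bounded mean. As the dynamics preserves order, the expected heights differ by at
most this mean. This is the third assertion, and it is also the bound on
martingale increments that gives the second. No two profiles ever have to meet
in this argument. For the first assertion we use the observation twice, once
before and once after building a tower at a fixed site.

The proof consists of three short lemmas, the contraction principle and the
Azuma--Hoeffding inequality, and it treats independent and Markov droppings
together. It also gives somewhat more than \cite{FFK}. Laziness is needed at one
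site only for the convergence, and not at all for the height estimates. For
uniform independent droppings, the constants in the height estimates are
polynomial in the number of sites.

Several of the ideas have earlier sources. Building a tall tower to hide the
rest of the profile is taken from \cite[Lemma~4.1]{FFK}. The max-plus linearity
of piling rules is standard for heaps of pieces \cite{GaMa99}, and a sequence of
droppings that erases the profile is an instance of Mairesse's memory loss
property \cite{Ma97,Me05}. Bounding martingale increments by the time one
monotone process needs to catch up with another is a device of Aldous
\cite[Section~1.2]{Al16}, who used it for hitting times. Sudijono \cite{Su26}
recently adapted Aldous's martingale to continuous-time ballistic deposition on
the lattice. We apply the device directly to the height at a fixed time. Our last
step resembles the martingale proof of Hoeffding's inequality for uniformly
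ergodic chains \cite{GlOr02}.

\section{The models and the main result}

\subsection{The deposition rule}

Let $G=(V,E)$ be a finite connected graph with $n\geq 2$ vertices and diameter
$d$. A height configuration is a vector $h\in\Z^V$, and $\max h$ is its largest
entry. Inequalities between configurations and the maximum $h\vee h'$ are taken
sitewise, and an integer also stands for the constant configuration. Dropping a
particle at $i\in V$ turns $h$ into $T_ih$, where
\begin{equation}\label{rule}
(T_ih)_j=
\begin{cases}
1+\max\{h_k:\dist(k,i)\leq 1\} & \text{if } j=i,\\
h_j & \text{if } j\neq i.
\end{cases}
\end{equation}
The \emph{profile} of $h$ is $h-\max h$. It belongs to the countable set
$S=\{x\in\Z^V:\max x=0\}$. Since $T_i$ commutes with adding constants, the
profile of $T_ih$ depends only on $i$ and on the profile of $h$.

\subsection{Markov chain and independent particle droppings}

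The dropping sites form a Markov chain $(v(t))_{t\geq 0}$ on $V$, the
\emph{driving chain}, with irreducible transition matrix $A$. Independent
droppings with probabilities $p(j)>0$ are the special case $A(i,j)=p(j)$. We put
\[
h(t+1)=T_{v(t+1)}h(t),\qquad m_V(t)=\max h(t),\qquad x(t)=h(t)-m_V(t).
\]
Then $Z(t)=(x(t),v(t))$ is a Markov chain on $S\times V$. We call its transition
matrix $M$, and write $\P_z$ or $\P_\mu$ for its law when it starts from a state
$z$ or a distribution $\mu$. Adding a constant to $h(0)$ only shifts all later
heights, so we always take $h(0)=x(0)$, that is, $m_V(0)=0$.

Our constants are expressed through the cover time of the driving chain, which
is finite by irreducibility:
\[
\tcov=\max_{v\in V}\,
\E\bigl(\min\{t:\{v(1),\dots,v(t)\}=V\}\bigm| v(0)=v\bigr),
\qquad K=(d+1)\,\tcov .
\]

\subsection{Main result}

\begin{theorem}\label{main}
Let $G$ be finite and connected, and let $A$ be irreducible.
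\begin{enumerate}
\item If $A(o,o)>0$ for some $o\in V$, then $M$ has a unique invariant
distribution $\pi$. The law of $Z(t)$ converges to $\pi$ in total variation,
exponentially fast and uniformly in the initial distribution. In particular
$x(t)$ has a limit law which does not depend on the start.

\item For every initial distribution $\mu$ and all $t\geq1$, $y\geq 0$,
\begin{equation}\label{gauss}
\P_\mu\bigl(|m_V(t)-\E_\mu m_V(t)|>y\bigr)
\leq 2\exp\Bigl(-\frac{2y^2}{(K+1)^2\,t}\Bigr).
\end{equation}

\item For any two initial distributions $\mu$ and $\nu$,
\begin{equation}\label{means}
\sup_{t\geq 0}\,\bigl|\E_\mu m_V(t)-\E_\nu m_V(t)\bigr|\leq K .
\end{equation}
\end{enumerate}
\end{theorem}

Theorem~1 of \cite{FFK} assumes $n>2$ and $A(v,v)>0$ for all $v$. It is obtained
by taking for $\mu$ either $\pi$ or a point mass in \eqref{gauss}, and by
comparing $\pi$ with the flat start in \eqref{means}. Its constants can be taken
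to be $c=4/(K+1)^2$ and $C=K$. Under the assumption of part~1, the theorem also
yields a strong law of large numbers for $m_V(t)/t$, see \eqref{slln}.

\section{Convergence of the height profile -- the proof}

\subsection{Flooding the graph}

A \emph{word} is a finite sequence of sites $w=w_1\dots w_L$, of length $|w|=L$.
Dropping particles at these sites, from left to right, gives the map
$T_w=T_{w_L}\cdots T_{w_1}$. It commutes with adding constants and satisfies
\begin{equation}\label{basic}
T_w(h\vee h')=T_wh\vee T_wh',\qquad h\leq T_wh\leq \max h+|w| .
\end{equation}
For one letter this is read off from \eqref{rule}, and the general case follows
by induction. By the first identity $T_w$ is monotone: $h\leq h'$ implies
$T_wh\leq T_wh'$.

A \emph{sweep} is a word in which every site occurs at least once. A
\emph{flooding word} is a concatenation of $d$ sweeps.

\begin{lem}\label{flood}
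If $w$ is a flooding word, then $T_wh\geq\max h$ for every $h\in\Z^V$.
\end{lem}

\begin{proof}
Call a site high if its current height is at least the initial maximum
$\max h$. Some site $i$ is high at the start, and high sites stay high. A
neighbor of a high site becomes high when it receives a particle. So after $r$
sweeps all sites within distance $r$ of $i$ are high. Take $r=d$.
\end{proof}

\subsection{A reset word -- convergence to the invariant distribution}

We write $o^{r}$ for the letter $o$ repeated $r$ times.

\begin{lem}\label{reset}
Let $w$ be a flooding word of length $L$ and let $o\in V$. Then the word
$w\,o^{2L}\,w$ leads from all configurations to one and the same profile $x^*$.
\end{lem}

\begin{proof}
After the first $w$ any two heights differ by at most $L$, by Lemma~\ref{flood}
and \eqref{basic}. The next $2L$ particles raise the column at $o$ by at least
$2L$ and change no other column. The profile $x$ at this moment therefore has
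$x_o=0$ and $x_j\leq -L$ for $j\neq o$. Hence $e=x\vee(-L)$ does not depend on
the start: it equals $0$ at $o$ and $-L$ elsewhere. Lemma~\ref{flood} and
\eqref{basic} give $T_wx\geq 0\geq T_w(-L)$, and so
\[
T_wx=T_wx\vee T_w(-L)=T_we. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}, part 1]
By irreducibility, the driving chain started at $o$ can follow some sweep that
ends at $o$. Let $w$ be this sweep repeated $d$ times, and $L=|w|$. From any site
the driving chain can reach $o$ in fewer than $n$ steps, wait there until time
$n$, and then follow $w\,o^{2L}\,w$. This has positive probability because
$A(o,o)>0$. Let $\alpha>0$ be the smallest of these probabilities over the $n$
starting sites. With $s=n+4L$ and $z^*=(x^*,o)$, Lemma~\ref{reset} gives
\begin{equation}\label{doeblin}
M^s(z,z^*)\geq\alpha\qquad\text{for all states } z .
\end{equation}

The rest is Doeblin's classical argument. The kernel
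$M^s(z,\cdot)-\alpha\delta_{z^*}$ is nonnegative with row sums $1-\alpha$, and
the subtracted term cancels in $\mu M^s-\nu M^s$. So $\mu\mapsto\mu M^s$
contracts the total variation distance by the factor $1-\alpha$. The probability
measures are complete in this distance, so there is a unique fixed point $\pi$.
As $\pi M$ is a fixed point too, $\pi M=\pi$. Finally, $M$ itself does not
increase the distance, whence
\begin{equation}\label{tv}
\|\mu M^t-\nu M^t\|_{\mathrm{TV}}\leq(1-\alpha)^{\lfloor t/s\rfloor}
\qquad\text{for all }\mu,\nu .
\end{equation}
Take $\nu=\pi$.
\end{proof}

\section{Concentration of the total height -- the proof}

From the previous section we use only \eqref{basic} and Lemma~\ref{flood}.

\subsection{Comparison of mean heights}

Put $f_t(z)=\E_z m_V(t)$, a number in $[0,t]$.

\begin{lem}\label{compare}
For all $t\geq0$ and all $z,z'\in S\times V$ we have $f_t(z')\leq f_t(z)+K$.
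\end{lem}

\begin{proof}
Write $z'=(x',v')$ and start the process at $z$. Wait until the droppings have
completed $d$ successive sweeps, and let $\tau$ be the time of the next dropping
at $v'$. This stopping time comes no later than the end of sweep number $d+1$.
So $\E_z\tau\leq K$ by the strong Markov property, and $h(\tau)\geq0\geq x'$ by
Lemma~\ref{flood}.

Let $W=v(\tau+1)\dots v(\tau+t)$. Since $T_W$ is monotone and each particle
raises the maximum by at most one,
\[
\max T_Wx'\;\leq\;\max T_Wh(\tau)\;=\;m_V(t+\tau)\;\leq\;m_V(t)+\tau .
\]
By the strong Markov property, $W$ is distributed like the first $t$ droppings
of the driving chain started at $v'$. The left side thus has mean $f_t(z')$,
while the right side has mean at most $f_t(z)+K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}, part 3]
By Lemma~\ref{compare}, all values of $f_t$ lie in a closed interval $I_t$ of
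length $K$. So do their averages $\E_\mu m_V(t)$ and $\E_\nu m_V(t)$.
\end{proof}

\subsection{The Gaussian bound and the law of large numbers}\label{martingale}

We use the Azuma--Hoeffding inequality in the following form
\cite[Section~6]{Mc89}. Let $\F_0\subset\dots\subset\F_t$ be $\sigma$-fields
with $\F_0$ trivial, and let $X$ be bounded and $\F_t$-measurable. Suppose that,
for $1\leq u\leq t$, the variable $\E(X|\F_u)$ lies in an interval with
$\F_{u-1}$-measurable endpoints and nonrandom length $b_u$. Then
\begin{equation}\label{azuma}
\P(|X-\E X|>y)\leq 2\exp\Bigl(-\frac{2y^2}{b_1^2+\dots+b_t^2}\Bigr),
\qquad y\geq 0 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{main}, part 2]
Let $\F_0$ be trivial and $\F_u=\sigma(Z(0),\dots,Z(u))$ for $u\geq1$. For
$1\leq u\leq t$ the Markov property gives
\[
\E_\mu\bigl(m_V(t)\bigm|\F_u\bigr)=m_V(u)+f_{t-u}(Z(u))
\;\in\; m_V(u-1)+[0,1]+I_{t-u}.
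\]
The interval on the right has length $K+1$. Its endpoints are
$\F_{u-1}$-measurable, also for $u=1$, because $m_V(0)=0$. Now \eqref{azuma}
is \eqref{gauss}.
\end{proof}

This completes the proof of Theorem~\ref{main}.

Under the assumption of part~1, the increments $m_V(u+1)-m_V(u)=\max
T_{v(u+1)}x(u)$ are stationary under $\P_\pi$, so that $\E_\pi m_V(t)=t\,\E_\pi
m_V(1)$. By \eqref{gauss}, \eqref{means} and the Borel--Cantelli lemma,
\begin{equation}\label{slln}
\lim_{t\to\infty}\frac{m_V(t)}{t}=\E_\pi m_V(1)
\qquad\P_\mu\text{-almost surely, for every }\mu .
\end{equation}

\medskip
\noindent\textbf{Remark.} For uniform independent droppings, $\tcov$ is the
coupon collector's mean $n(1+\frac12+\dots+\frac1n)$. Hence $K\leq n^2(1+\log n)$
on every connected graph. The constants in \cite{FFK} are obtained from the
probability of a prescribed string of $3(n-1)$ droppings, which in this case is
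$n^{-3(n-1)}$.

\medskip
\noindent\textbf{Remark.} Irreducibility alone does not suffice for part~1. If
the sites of a triangle receive particles in cyclic order, the position of the
maximum rotates forever.

\section{Extension to deposition below the top layer}

The reset word also applies to the layer-dependent model of
\cite[Section~5]{FFK}. Nothing in this section is needed for Theorem~\ref{main}.

Fix a depth $k\geq0$. Each step now adds one particle by one of two kinds of
moves. A \emph{top move} at $i$ places it according to \eqref{rule}. Any other
move fills an empty cell at most $k$ levels below the top of a column, and leaves
$h$ unchanged. Let $\Psi$ record the profile together with the occupation pattern
of the cells $h_j-k,\dots,h_j$ in each column $j$. We assume that the law of the
next move, given the past, depends only on the current $\Psi$, and that each of
the $n$ top moves always has probability at least $\varepsilon>0$. Then $\Psi(t)$
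is a Markov chain on a countable set. As before we normalize $m_V(0)=0$.

\begin{theorem}
Under these assumptions, the three conclusions of Theorem~\ref{main} hold with
$\Psi(t)$ in place of $Z(t)$, and with a finite constant $K$ that depends only on
$G$, $k$ and $\varepsilon$.
\end{theorem}

\begin{proof}
Consider the top moves along a word from Lemma~\ref{reset}, followed by $k+1$
fixed sweeps, and let $s$ be their total number. The first part produces the
profile $x^*$. The sweeps then raise every column by at least $k+1$. At the end,
all cells recorded by $\Psi$ lie strictly above the surface left by the first
part, so their occupation is determined by $x^*$ and the sweeps. Thus
\eqref{doeblin} holds for $\Psi(t)$ with $\alpha=\varepsilon^s$. Part~1 and
\eqref{tv} follow as before.

Let $\varphi(\psi)\in[0,1]$ be the probability that the next move raises the
maximum when the state is $\psi$. Then
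$f_t(\psi)=\E_\psi m_V(t)=\sum_{u=0}^{t-1}\E_\psi\varphi(\Psi(u))$, and \eqref{tv}
gives
\[
|f_t(\psi)-f_t(\psi')|\leq\sum_{u\geq0}(1-\alpha)^{\lfloor u/s\rfloor}
=\frac{s}{\alpha}.
\]
This replaces Lemma~\ref{compare}, with $K=s/\alpha$. The proofs of parts~3
and~2 now apply unchanged, with $\F_u$ generated by $\Psi(0)$ and the first $u$
moves for $u\geq1$.
\end{proof}

\noindent\textbf{Remark.} The paper \cite{FFK} also treats general functionals
of the path. For these we have nothing to add to the coupling argument of
\cite{CCKR07,FFK}, which applies to any chain satisfying \eqref{doeblin}. Couple
two copies block by block, so that each block of $s$ steps ends with both at
$z^*$ with probability at least $\alpha$, and keep them together from then on.
After $r$ steps they differ with probability at most
$(1-\alpha)^{\lfloor r/s\rfloor}$. Let $X$ be a bounded function of the states at
times $1,\dots,t$ that changes by at most $\delta_u$ when the state at time $u$
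alone is changed. Starting the coupling from two possible states at time $u$
shows that \eqref{azuma} holds with
$b_u=\sum_{r=0}^{t-u}(1-\alpha)^{\lfloor r/s\rfloor}\delta_{u+r}$.

\end{document}
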